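# The Price of Black-Box Stability

Claude

*Autonomous unpublished manuscript*

### How Many Refits Stabilize an Arbitrary Learner, and When Bagging Is Optimal

## Notation

| Symbol | Meaning |
|---|---|
| $A$, $W$ | Base algorithm, and a wrapper that calls it |
| $n$ | Number of training records |
| $m$ | Smallest subsample size whose fits are trusted, $1\le m<n$ |
| $k$, $p$ | $k=n-m$ and $p=m/n$ |
| $M$ | Number of calls to $A$ |
| $\beta_1$, $\beta_2$ | Mean and root-mean-square change when a random record is deleted |
| $v$ | Mean-square guarantee of subbagging with infinitely many bags, $m/(4(n-1)k)$ |
| $L$ | $\min\{m,k,\log(2+M/k)\}$ |
| $\bar L$ | $\min\{m,k,\log(2+M)\}$ |

Logarithms are natural, and $\log_+=\max\{\log,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## Abstract

Bagging makes any bounded learning algorithm stable under the deletion of a random training record, but its full guarantee takes a number of refits proportional to the sample size. Soloff, Barber and Willett, who proved this guarantee, left open whether another black-box method can be cheaper or more stable. We answer both questions.

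Suppose a method makes $M$ calls and must return a value within the range of the learner's outputs on subsamples of at least $m=n-k$ records. Among methods that choose their calls in advance, the best mean-square stability is

$$
\Theta\left(\frac mn\left[\frac1M+\frac1{k\,\min\{m,k,\log(2+M/k)\}}\right]\right)
$$

for all $n$, $m$ and $M$. The same rate is optimal among adaptive methods when $M\le k$ or $M\ge k^{1+\gamma}$ for fixed $\gamma>0$, and within a factor $O(\log k)$ in between.

Bagging is therefore optimal up to about $k$ calls. Beyond that point every averaging scheme stalls, and a simple nonlinear aggregate of running minima keeps improving. We also determine, up to logarithmic factors, the cost of a single $(\varepsilon,\delta)$ guarantee in the range that bagging covers.

## Executive Summary

**The problem.** We want to stabilize a learner about which we know nothing, using as few refits as possible.

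**The impossibility.** With $m=n/2$, matching the full guarantee of bagging takes $\Omega(n)$ calls. This holds even with adaptive calls, synthetic data and a shared random seed.

**The design space.** For $m=n/2$, the root-mean-square change has the following order.

| Calls $M$ | Best averaging scheme | Best method of any kind |
|---|---|---|
| at most $n$ | $M^{-1/2}$ | $M^{-1/2}$ |
| $n^{1.01}$, or any larger fixed power | $n^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $2^{\sqrt n}$ | $n^{-1/2}$ | $n^{-3/4}$ |
| $2^n$ | $n^{-1/2}$ | $n^{-1}$ |

**The method.** Draw subsamples, and fit the learner on a sequence of further subsamples of each. Replace each sequence of fits by its running minima. Pool and sort the results, and average them with weights that decay harmonically in the rank.

## 1 Introduction

Fit a learner, delete one training record, and fit it again. Without assumptions on the learner, its prediction can move across its whole range. Soloff, Barber and Willett (2024a) proved that bagging (Breiman, 1996) repairs this for every learner with outputs in $[0,1]$. If one averages the fits on all subsamples of size $m$, then at most a fraction $\delta$ of deletions move the average by more than $\varepsilon$, whenever $\varepsilon^2\delta\ge v$.

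They also showed that their analysis of subbagging is tight. Their work leaves two questions about black-box stabilization in general. Can a different method reach this stability with far fewer than $n$ calls? Can a different method be more stable than bagging?

**A concrete example.** Let the learner return 1 if a particular record is in its training set, and 0 otherwise. Bagging with half-samples returns $1/2$ on average, and returns 0 once that record is deleted. Its mean-square change is at least $1/(4n)$ however many bags are drawn. A better method would return a value near 0 to begin with. It has to do so without being told which record matters, and it must also handle learners in which influence is spread over many records.

**Contributions.**

1. **The stabilization impossibility** (Theorem 4). Every faithful wrapper has mean-square change at least $p/(\pi^2M)$.
2. **A logarithmic barrier** (Theorem 6). No averaging scheme beats order $p/k$. No wrapper beats it by more than a factor $O(\log M)$.
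3. **Running-minimum bagging** (Theorem 10). A nonadaptive wrapper attains the logarithmic gain for every base algorithm.
4. **The design space** (Theorem 12). The bounds combine into the rate in the abstract.
5. **The cost of one $(\varepsilon,\delta)$ guarantee** (Theorem 14). Up to logarithms, it is $\varepsilon^{-2}$ calls without a shared seed and $(\varepsilon+\delta)^{-2}$ calls with one.

## 2 Setup: Three Desiderata for Wrappers

Records come from a countably infinite set $\mathcal Z$. A *dataset* is a finite subset of $\mathcal Z$, with repeated observations distinguished by identifiers. A dataset is *large* if it has at least $m$ records. A *base algorithm* is any function $A$ from datasets to $[0,1]$, such as the prediction at a fixed test point.

A *wrapper* $W$ receives a dataset $D$ of size $n$ or $n-1$ and a random seed $\xi$. It calls $A$ on datasets of its choice and returns $W^A(D;\xi)\in[0,1]$. The calls may be adaptive and need not be subsets of $D$.

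**Definition (Faithful).** For all $A$, $D$ and $\xi$,

$$
\min_{S\subseteq D,\ |S|\ge m}A(S)\ \le\ W^A(D;\xi)\ \le\ \max_{S\subseteq D,\ |S|\ge m}A(S).
$$

Some such condition is needed to exclude constant wrappers. Our lower bounds use it only when all these values are 0 or all are 1.

**Definition (Stable).** Let $\Delta=|W^A(D;\xi)-W^A(D\setminus z;\xi)|$, where $|D|=n$ and $z$ is uniform in $D$. For $r\in\{1,2\}$, put

$$
\beta_r(W)=\sup_{A,D}\ (\mathbb E_{z,\xi}\,\Delta^r)^{1/r}.
$$

Following Soloff et al. (2024a), $W$ is *$(\varepsilon,\delta)$-stable* if $\Pr(\Delta>\varepsilon)\le\delta$ for all $A$ and $D$.

We have $\beta_1\le\beta_2$. An $(\varepsilon,\delta)$-stable wrapper has $\beta_1\le\varepsilon+\delta$. Conversely, every wrapper is $(\varepsilon,\delta)$-stable whenever $\varepsilon,\delta>0$ and $\varepsilon^2\delta\ge\beta_2^2$.

**Definition (Within budget).** $W$ makes at most $M$ calls in every run.

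We single out three kinds of wrapper.

- $W$ is *nonadaptive* if its list of calls depends only on $D$ and $\xi$.
- $W$ is *averaging* if it returns a convex combination of fits on large subsets of $D$, with subsets and weights that depend only on $D$ and $\xi$.
- $W$ has *separate seeds* if it uses independent parts of $\xi$ on inputs of size $n$ and $n-1$. This models retraining with fresh randomness, and it includes deterministic wrappers.

## 3 The Stabilization Impossibility

### 3.1 Local Wrappers

Call a wrapper *local* if it calls $A$ only on large subsets of its input. We first show that other calls do not help.

**Lemma 1 (Localization).** *Let $W$ be a faithful wrapper, $V$ a set of $2n$ records, and $\eta>0$. There is a faithful local wrapper $W'$ with the same budget, defined for $\{0,1\}$-valued algorithms on subsets of $V$, such that $\beta_r(W')^r\le\beta_r(W)^r+\eta$ for $r=1,2$. If $W$ is $(\varepsilon,\delta)$-stable, then $W'$ is $(\varepsilon,\delta+\eta)$-stable. If $W$ is of one of the three kinds above, so is $W'$.*

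*Proof.* Take a finite set $\Omega\subset\mathcal Z$ and an injection $\iota:V\to\Omega$. For $X\subseteq V$, define a base algorithm $A_X$ by $A_X(\iota S)=A(S)$ for large $S\subseteq X$, and $A_X=0$ on all other datasets. Put

$$
W'^A(D;\xi)=W^{A_D}(\iota D;\xi).
$$

This wrapper is local and faithful, and it inherits the budget and kind of $W$.

Choose $\iota$ uniformly at random. Conditioning on $\xi$ and $\iota|_D$ fixes the run of $W^{A_D}(\iota D;\xi)$. The algorithms $A_D$ and $A_V$ can differ on a call only if it is contained in $\iota V$ but not in $\iota D$. A fixed record outside $\iota D$ lies in $\iota V$ with probability at most $2n/(|\Omega|-n)$. Hence

$$
\Pr\big[W'^A(D;\xi)\ne W^{A_V}(\iota D;\xi)\big]\le\frac{2nM}{|\Omega|-n}.
$$

There are finitely many pairs $(A,D)$. For $\Omega$ large enough, some fixed $\iota$ therefore makes this probability at most $\eta/2$ for all pairs. The algorithm $A_V$ is the same for the inputs $D$ and $D\setminus z$, so the guarantees of $W$ transfer with loss $\eta$. ∎

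In the proofs of Sections 3 and 4 we replace $W$ by $W'$, and let $\eta\to0$ at the end.

### 3.2 Random Answers

If the base algorithm answers at random, a deletion destroys every answer that involved the deleted record. Any variance in the output then appears as instability.

**Lemma 2 (Variance forces instability).** *Let $W$ be local, let $|D|=n$, and let the values $A(S)$ be independent random bits. For a bounded function $g$, put $X=g(W^A(D;\xi))$ and $X_z=g(W^A(D\setminus z;\xi))$. For every fixed $\xi$,*

$$
\frac1n\sum_{z\in D}\mathbb E(X-X_z)^2\ \ge\ p\operatorname{Var}X.
$$

*If $W$ has separate seeds, this also holds with expectation and variance taken over both $A$ and $\xi$.*

*Proof.* The Hoeffding decomposition (see Efron and Stein, 1981) writes $X-\mathbb EX=\sum_{\mathcal T}X_{\mathcal T}$, where $\mathcal T$ ranges over nonempty families of large subsets of $D$. The terms are orthogonal. Moreover, $X_{\mathcal T}$ is orthogonal to every function that ignores $A(S)$ for some $S\in\mathcal T$.

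By locality, $X_z$ ignores $A(S)$ whenever $z\in S$. Bessel's inequality gives

$$
\mathbb E(X-X_z)^2\ \ge\sum_{\mathcal T:\ z\in\bigcup\mathcal T}\mathbb EX_{\mathcal T}^2.
$$

Summing over $z$ counts every $\mathcal T$ at least $m$ times.

With separate seeds, include the seed of the run on $D$ as one more independent variable. Every $X_z$ ignores it, so the terms that involve it are counted $n$ times. ∎

**Lemma 3 (Interpolation).** *Let $W$ be local, let $|D|=n$, and let $A$ and $A'$ be $\{0,1\}$-valued. Let $\mathcal F$ be the family of large subsets of $D$ on which they differ. Let $\Xi$ be a set of seeds for which $W$, on input $D$, makes at most $Q$ calls in $\mathcal F$ whatever the answers. Then*

$$
\mathbb E_\xi\Big[\,|W^{A}(D;\xi)-W^{A'}(D;\xi)|\,\mathbf 1_{\Xi}\Big]\ \le\ \sqrt Q\,\min\Big\{\frac{8\beta_1}{p},\ \frac{\pi\beta_2}{\sqrt p}\Big\}.
$$

*Proof.* For $\theta\in[0,\pi/2]$, obtain a random algorithm $A_\theta$ from $A$ by flipping its value on each member of $\mathcal F$ independently with probability $\sin^2\theta$. On large subsets of $D$, this path runs from $A$ to $A'$. Write $\Gamma(\xi)$ for the absolute difference in the statement.

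**Step 1: The mean moves slowly.** Fix $\xi\in\Xi$ and discard repeated calls. A transcript with $i$ flipped and $j$ unflipped answers in $\mathcal F$ has probability $\sin^{2i}\theta\cos^{2j}\theta$. For $0<\theta<\pi/2$, its logarithmic derivative is $2i\cot\theta-2j\tan\theta$.

This is a sum of at most $Q$ martingale differences, each with conditional variance 4. It thus has mean zero and variance at most $4Q$. By Cauchy–Schwarz, every function $X$ of the transcript satisfies

$$
\Big|\frac{d}{d\theta}\mathbb E_\theta X\Big|\le2\sqrt{Q\operatorname{Var}_\theta X}.\tag{1}
$$

**Step 2: The bound in $\beta_2$.** Take $X=W^{A_\theta}(D;\xi)$. Lemma 2 gives $\mathbb E_\xi\operatorname{Var}_\theta X\le\beta_2^2/p$ for every $\theta$. Integrate (1) over $\theta$ and over $\xi\in\Xi$. Jensen's inequality gives $\mathbb E[\Gamma\mathbf 1_\Xi]\le\pi\beta_2\sqrt{Q/p}$.

**Step 3: The bound in $\beta_1$.** Take $X=\mathbf 1\{W^{A_\theta}(D;\xi)>t\}$, and let $P(\theta)=\mathbb E_\theta X$. For a set of thresholds $t$ of measure $\Gamma(\xi)$, the function $P$ equals 0 at one endpoint and 1 at the other. For such $t$ and $\xi\in\Xi$, (1) gives

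$$
\frac\pi8=\int_0^1\!\sqrt{x(1-x)}\,dx\ \le\int_0^{\pi/2}\!\sqrt{P(1-P)}\,|P'|\,d\theta\ \le\ 2\sqrt Q\int_0^{\pi/2}\!P(1-P)\,d\theta.
$$

Since $\int_0^1(\mathbf 1\{x>t\}-\mathbf 1\{y>t\})^2dt=|x-y|$, Lemma 2 gives $\mathbb E_\xi\int_0^1P(1-P)\,dt\le\beta_1/p$ for every $\theta$. Integrating the display over $t$ and $\xi$ yields $\frac\pi8\mathbb E[\Gamma\mathbf 1_\Xi]\le\pi\sqrt Q\,\beta_1/p$. ∎

### 3.3 Main Result

**Theorem 4 (Stabilization Impossibility).** *Let $W$ be a faithful wrapper with budget $M$.*

*(a) $\beta_1\ge p/(8\sqrt M)$ and $\beta_2^2\ge p/(\pi^2M)$.*

*(b) If $W$ is $(\varepsilon,\delta)$-stable, then $\varepsilon+\delta\ge p/(8\sqrt M)$.*

*(c) If $W$ is $(\varepsilon,\delta)$-stable and has separate seeds, then $\delta+64M\varepsilon^2\ge p/8$.*

*Proof.* Apply Lemma 3 with $A\equiv0$, $A'\equiv1$, $Q=M$ and all seeds. Its left side equals 1 by faithfulness. This proves (a), and (b) follows from $\beta_1\le\varepsilon+\delta$.

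For (c), use the same path $A_\theta$. Cut $[0,\pi/2]$ into $K=\lceil2\pi\sqrt M\rceil\le8\sqrt M$ equal intervals, with endpoints $\theta_0,\dots,\theta_K$. By (1), the probability of any event about the output on $D$ has derivative at most $\sqrt M$ in absolute value. It therefore changes by at most $1/4$ across one interval.

Let $w_i$ be a median of the output at $\theta_i$, over both the algorithm and the seed. Since $w_0=0$ and $w_K=1$, some $i$ has $w_{i+1}-w_i\ge1/K$. At $\theta_i$, the output is at most $w_i$ with probability at least $1/2$. It is at least $w_{i+1}$ with probability at least $1/4$.

Let $g$ equal 0 up to $w_i$, equal 1 from $w_{i+1}$ on, and be linear in between. Then $g$ is $K$-Lipschitz, and $g$ of the output has variance at least $1/8$. The second part of Lemma 2 gives $p/8\le\delta+K^2\varepsilon^2$. ∎

**Corollary 5 (Bagging's guarantee needs many calls).** *If a faithful wrapper is $(\varepsilon,\delta)$-stable whenever $\varepsilon^2\delta\ge v$, then $M\ge pk/128$. For $m=n/2$, this is $M\ge n/512$.*

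*Proof.* We have $\beta_1\le\int_0^\infty\min\{1,v/\varepsilon^2\}\,d\varepsilon=2\sqrt v$ and $v\le p/(2k)$. Apply Theorem 4(a). ∎

## 4 Quantitative Bounds by Wrapper Class

The bound in Theorem 4 vanishes as $M$ grows. A second obstruction takes over for large budgets. It comes from a majority vote over colors that the wrapper cannot see.

**Theorem 6 (Logarithmic barrier).** *Let $W$ be a faithful wrapper with budget $M$, and put $b=\min\{\beta_1/p,\ \beta_2/\sqrt p\}$. Then*

$$
b\ \ge\ \frac1{120\sqrt{kL_W}},
$$

*where $L_W=1$ for averaging wrappers, $L_W=L$ for nonadaptive wrappers, and $L_W=\bar L$ in general.*

*Proof.* Color a uniformly random half of $V$ red and the rest blue. Let $A(S)=1$ if more than half of $S$ is red, and $A(S)=0$ otherwise. Let $D_j$ be a uniform $n$-subset of $V$ with exactly $j$ red records, and put $F(j)=\mathbb EW^A(D_j;\xi)$.

We compare $F(j_0)$ with $F(n-j_0)$ for an integer $j_0$ with $\lceil m/2\rceil-1\le j_0<n/2$. Write $d=n-2j_0$ for the gap.

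**Step 1: Stability limits the change in $F$.** Delete a uniform record from a fixed class of $s\ge m/2$ records of the input. The expected absolute change in the output is at most

$$
\min\{\beta_1n/s,\ \beta_2\sqrt{n/s}\}\ \le\ b\sqrt{2m/s}.
$$

Given the coloring, $D_j$ with a random blue record deleted has the same law as $D_{j+1}$ with a random red record deleted. The two classes have sizes $n-j$ and $j+1$. Summing over $j_0\le j<n-j_0$ gives

$$
F(n-j_0)-F(j_0)\ \le\ 2b\sqrt{2m}\sum_{s=j_0+1}^{n-j_0}s^{-1/2}\ \le\ 6b\sqrt p\,d.\tag{2}
$$

The last step bounds the sum by $2(\sqrt{n-j_0}-\sqrt{j_0})\le2d/\sqrt n$.

**Step 2: Few large subsets dissent.** Say that a subset of $D_{j_0}$ *dissents* if $A$ equals 1 on it. A subset of $D_{n-j_0}$ dissents if $A$ equals 0 on it.

Given either dataset, its records of the minority color form a uniform $j_0$-subset. A fixed subset of size $s\ge m$ dissents only if its minority count exceeds the mean by at least $sd/(2n)$. This is impossible for $s=n$. For $s<n$, apply Hoeffding's (1963) inequality for sampling without replacement to the subset or its complement. The probability of dissent is at most

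$$
\exp\Big(-\frac{2(sd/2n)^2}{\min\{s,n-s\}}\Big)\ \le\ \exp\Big(-\frac{pd^2}{4k}\Big).\tag{3}
$$

Here we used $\min\{s,n-s\}\le2s(n-s)/n$ and $s/(n-s)\ge m/k$.

**Step 3: Choosing the gap.** At $j_0=\lceil m/2\rceil-1$, no large subset dissents and the gap is $d_*\le k+2\le3k$. Faithfulness and (2) give $1\le18b\sqrt p\,k$. Since $pk\le\min\{m,k\}$,

$$
b\ge\frac1{18\sqrt{k\min\{m,k\}}}.\tag{4}
$$

Now fix $\lambda\ge1$. Let $d$ be the smaller of $d_*$ and the least integer that is at least $\sqrt{4k\lambda/p}$ and has the parity of $n$. Then $\sqrt p\,d\le4\sqrt{k\lambda}$. Each fixed large subset dissents with probability at most $e^{-\lambda}$, by (3) or because $d=d_*$. Also, (2) becomes

$$
F(n-j_0)-F(j_0)\le24b\sqrt{k\lambda}.\tag{5}
$$

**Step 4: The endpoints.** We bound $F(j_0)$ for each class. The same bounds hold for $1-F(n-j_0)$, with the constant algorithm 1 in place of 0.

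- *Averaging.* The subsets and weights are independent of the colors given the input, so $F(j_0)\le e^{-\lambda}$. Take $\lambda=\log4$.
- *General.* Run $W$ with the constant algorithm 0. It returns 0, and its calls depend only on the input and the seed. Unless one of these calls dissents, the run with $A$ is identical. Hence $F(j_0)\le Me^{-\lambda}$. Take $\lambda=2\log(2+M)$.
- *Nonadaptive.* By Markov's inequality, more than $k$ calls dissent with probability at most $Me^{-\lambda}/k$. For each coloring and input, apply Lemma 3 to the algorithms 0 and $A$, with $Q=k$ and the remaining seeds. This gives $F(j_0)\le Me^{-\lambda}/k+8b\sqrt k$. Take $\lambda=2\log(2+M/k)$.

In every case $F(n-j_0)-F(j_0)\ge\frac12-16b\sqrt k$. By (5), $b\ge1/(80\sqrt{k\lambda})$. Together with (4), this proves the theorem. ∎

## 5 Resolution: Running-Minimum Bagging

### 5.1 The Baseline

We draw subsamples of a fixed size by *priority sampling*, as in min-wise hashing (Broder, 1997). Each record of $\mathcal Z$ gets an independent uniform priority, and we keep the input records of lowest priority. Deleting a record that was not kept leaves the subsample unchanged.

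Let $\bar A(D)$ be the mean of $A$ over all $m$-subsets of $D$. Inequality (6) below is due to Soloff et al. (2024a).

**Proposition 7 (Subbagging).** *For every $A$ and every $D$ of size $n$,*

$$
\frac1n\sum_{z\in D}\big(\bar A(D)-\bar A(D\setminus z)\big)^2\le v.\tag{6}
$$

*Averaging $A$ over $M$ independent priority samples of size $m$ gives $\beta_2^2\le v+p/M$.*

*Proof.* For a uniform $m$-subset $S$, the difference in (6) equals $\operatorname{Cov}(A(S),\mathbf 1\{z\in S\})/(1-p)$. The covariance matrix of the indicators has norm $p(1-p)n/(n-1)$. The sum of the squared covariances is at most this norm times $\operatorname{Var}A(S)\le1/4$, which gives (6).

For fixed $z$, each bag's fit changes with probability at most $p$. The average change therefore has variance at most $p/M$. ∎

### 5.2 The Wrapper

Put $a=k/(8n)$. A *thinning* of a dataset deletes each record independently with probability $a$.

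**Definition (Running-minimum bagging).** Fix integers $B,N\ge1$, and put $\Lambda=\log(N+1)$. On input $D$:

1. Draw independent thinnings $R_1,\dots,R_B$ of $D$. For each $i$, draw independent thinnings $S_{i1},\dots,S_{iN}$ of $R_i$.
2. If some $S_{ij}$ is not large, return $A(D)$.
3. Otherwise compute $Y_{ij}=\min\{A(S_{i1}),\dots,A(S_{ij})\}$. Sort these values as $Y_{(1)}\ge\dots\ge Y_{(BN)}$, and return

$$
\frac1\Lambda\sum_{\ell=1}^{BN}Y_{(\ell)}\log\frac{B+\ell}{B+\ell-1}
\ =\ \frac1\Lambda\int_0^1\log\Big(1+\frac{\#\{(i,j):Y_{ij}>t\}}B\Big)\,dt.\tag{7}
$$

The weights in (7) are positive and sum to 1, so the wrapper is faithful. It is nonadaptive and makes at most $BN$ calls.

### 5.3 Two Entropy Bounds

The logarithm of an average over thinnings cannot rise much when a record is deleted, but it can fall sharply. The two levels of the wrapper are arranged so that one level controls each direction.

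For a function $\phi$ on datasets, write $(T\phi)(D)=\mathbb E\phi(R)$, where $R$ is a thinning of $D$.

**Lemma 8 (One-sided bound).** *If $\phi$ takes values in $[c,(N+1)c]$ for some $c>0$, then every dataset $D$ satisfies*

$$
\sum_{z\in D}\log_+^2\frac{(T\phi)(D\setminus z)}{(T\phi)(D)}\ \le\ \frac{2\Lambda}a.
$$

*Proof.* Let $\mu$ be the law of a thinning of $D$. Let $\nu$ have density $\phi/(T\phi)(D)$ with respect to $\mu$. This density is at most $N+1$, so $\mathrm{KL}(\nu\|\mu)\le\Lambda$.

Write $r_z$ for the ratio in the statement. Then $\nu(z\notin R)=ar_z$. Because $\mu$ is a product measure, the divergences of the marginals sum to at most $\mathrm{KL}(\nu\|\mu)$. Thus

$$
\sum_{z}\Big[ar_z\log r_z+(1-ar_z)\log\frac{1-ar_z}{1-a}\Big]\le\Lambda.
$$

By $x\log(x/y)\ge x-y$, each summand is at least $a(r_z\log r_z-r_z+1)$, which is nonnegative. For $r=e^x\ge1$, we have $r\log r-r+1=\int_0^xye^y\,dy\ge x^2/2$. ∎

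**Lemma 9 (Two-sided bound).** *Let $f$ be a $\{0,1\}$-valued function on datasets. Put*

$$
q=Tf,\qquad h(x)=\sum_{j=0}^N(1-x)^j,\qquad G=T(h\circ q).
$$

*Then every dataset $D$ satisfies*

$$
\sum_{z\in D}\log^2\frac{G(D\setminus z)}{G(D)}\ \le\ \frac{10\Lambda}a.
$$

*Proof.* **Step 1: Increases.** The function $h\circ q$ takes values in $[1,N+1]$. By Lemma 8, the records with $G(D\setminus z)\ge G(D)$ contribute at most $2\Lambda/a$.

**Step 2: A bound on $h$.** The function $h$ is decreasing on $[0,1]$, and $-h'\le Nh$. Also $xh(x)=1-(1-x)^{N+1}$ is increasing, so $-h'/h\le1/x$. Hence $-h'/h\le2/(x+1/N)$. Integrating, for all $x,y\in[0,1]$,

$$
\log\frac{h(x)}{h(y)}\le2\log_+\frac{y+1/N}{x+1/N}.\tag{8}
$$

**Step 3: Decreases.** For $R\subseteq D$, define

$$
u_z(R)=\log_+\frac{q(R\setminus z)+1/N}{q(R)+1/N}.
$$

This vanishes when $z\notin R$. Lemma 8, applied to $f+1/N$ on the dataset $R$, gives $\sum_zu_z(R)^2\le2\Lambda/a$ for every $R$.

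Let $\nu$ be the law of a thinning $R$ of $D$, reweighted by $h(q(R))/G(D)$. Under the unweighted law, $R\setminus z$ is a thinning of $D\setminus z$. By (8) and Jensen's inequality,

$$
\frac{G(D\setminus z)}{G(D)}=\mathbb E_\nu\frac{h(q(R\setminus z))}{h(q(R))}\ \ge\ \mathbb E_\nu e^{-2u_z(R)}\ \ge\ e^{-2\mathbb E_\nu u_z(R)}.
$$

The records with $G(D\setminus z)<G(D)$ therefore contribute at most $4\sum_z\mathbb E_\nu[u_z(R)^2]\le8\Lambda/a$. ∎

### 5.4 The Stability Guarantee

**Theorem 10 (Stability of running-minimum bagging).** *However the seeds of the two runs are coupled,*

$$
\beta_2\ \le\ \sqrt{\frac{80}{k\Lambda}}+\frac N{\Lambda\sqrt B}+2\sqrt{BN}\,e^{-k/6}.
$$

*Proof.* **Step 1: The idealized output.** Let $q_t$ and $G_t$ be the functions of Lemma 9 for $f_t=\mathbf 1\{A\le t\}$. Define

$$
\Phi(D)=\frac1\Lambda\int_0^1\log G_t(D)\,dt.
$$

For $|D|=n$, Jensen's inequality in $t$ and Lemma 9 give

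$$
\frac1n\sum_{z\in D}\big(\Phi(D)-\Phi(D\setminus z)\big)^2\le\frac{10}{an\Lambda}=\frac{80}{k\Lambda}.
$$

**Step 2: Sampling error.** Let $D$ have size $n$ or $n-1$. Let $\widetilde W$ be the value of (7) when the size check is skipped. The variables

$$
C_i(t)=1+\#\{j:Y_{ij}>t\},\qquad i=1,\dots,B,
$$

are independent and lie in $[1,N+1]$. Since $\Pr(Y_{ij}>t\mid R_i)=(1-q_t(R_i))^j$, each has mean $G_t(D)$.

The argument of the logarithm in (7) is their average, whose standard deviation is at most $N/(2\sqrt B)$. The logarithm is 1-Lipschitz on $[1,\infty)$. Hence $\|\widetilde W-\Phi(D)\|_2\le N/(2\Lambda\sqrt B)$.

**Step 3: The size check.** Each record of $D$ is missing from $S_{ij}$ independently with probability at most $2a$. The set $S_{ij}$ can fail to be large only if at least $k$ records are missing. This has probability at most

$$
\binom nk(2a)^k\le(e/4)^k\le e^{-k/3}.
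$$

Both $W$ and $\widetilde W$ lie in $[0,1]$, so a union bound gives $\|W-\widetilde W\|_2\le\sqrt{BN}\,e^{-k/6}$.

Apply Steps 2 and 3 to both runs, and combine them with Step 1 by the triangle inequality. ∎

### 5.5 Small Subsamples

When $m$ is much smaller than $n$, one more layer of ordinary averaging supplies the factor $p$.

**Lemma 11 (Outer averaging).** *Let $m<n/2$ and $\rho=2m/n$. Let $W_0$ be a faithful wrapper for sample size $2m$ and subsample size $m$. Let $W$ average $J$ independently seeded copies of $W_0$, each run on its own priority sample of $2m$ records. Then $W$ is faithful, and*

$$
\beta_2(W)^2\le4\rho\,(\rho+1/J)\,\beta_2(W_0)^2.
$$

*Proof.* Averaging preserves faithfulness. Consider one copy, with priority sample $U\subseteq D$. Let $X_z$ be the signed change in its output when $z$ is deleted.

We have $X_z=0$ unless $z\in U$, an event of probability $\rho$. By Cauchy–Schwarz, $(\mathbb EX_z)^2\le\rho\,\mathbb EX_z^2$. The average of $J$ independent copies thus has second moment at most $(\rho+1/J)\,\mathbb EX_z^2$.

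Now let $z$ be uniform in $D$, and condition on $z\in U$. After the deletion, the sample becomes $U'=(U\setminus z)\cup\{z'\}$ for some $z'\notin U$. Each of $(U,z)$ and $(U',z')$ is a uniform $2m$-subset of $D$ with a uniform marked record. Comparing both outputs with that of $W_0$ on $U\setminus z=U'\setminus z'$ gives

$$
\mathbb E[X_z^2\mid z\in U]\le4\beta_2(W_0)^2.
$$

Multiplying by $\rho(\rho+1/J)$ proves the lemma. ∎

## 6 The Stabilization Design Space

**Theorem 12 (Design Space).** *For all $1\le m<n$ and $M\ge1$, the infimum of $\beta_2^2$ over faithful wrappers with budget $M$ is as follows.*

*(a) Over averaging wrappers, it is $\asymp p\big(\frac1M+\frac1k\big)$.*

*(b) Over nonadaptive wrappers, it is $\asymp p\big(\frac1M+\frac1{kL}\big)$.*

*(c) Over all wrappers, it is at most the value in (b), and it is $\gtrsim p\big(\frac1M+\frac1{k\bar L}\big)$. These bounds have the same order if $M\le k$, or if $M\ge k^{1+\gamma}$ for fixed $\gamma>0$. They always agree within a factor $O(\log2k)$.*

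*For $m\ge n/2$, the same statements hold for $\beta_1^2$.*

*Proof.* **Step 1: Lower bounds and averaging.** Theorems 4(a) and 6 give all the lower bounds, including those for $\beta_1$ when $p\ge1/2$. Proposition 7 gives the upper bound in (a). Since $\beta_1\le\beta_2$, it remains to attain (b) for $\beta_2$ and to compare $L$ with $\bar L$.

**Step 2: The case $m\ge n/2$.** Use running-minimum bagging. If $M<k$, take $N=1$ and $B=M$. Otherwise take

$$
N=\big\lfloor\min\{(M/k)^{1/3},\,e^{k/18}\}\big\rfloor,\qquad B=kN^2.
$$

In both cases $BN\le\min\{M,\,ke^{k/6}\}$ and $\Lambda\gtrsim L$. The squares of the three terms in Theorem 10 are therefore

$$
O\Big(\frac1{kL}\Big),\qquad O\Big(\frac1M+\frac1{kL}\Big),\qquad O(ke^{-k/6}).
$$

The last is $O(k^{-2})$, and $L\le k$.

**Step 3: The case $m<n/2$.** Put $\rho=2p$, $J=\min\{M,\lceil1/\rho\rceil\}$ and $M_0=\lfloor M/J\rfloor$. Step 2, at sample size $2m$ and budget $M_0$, gives a nonadaptive $W_0$ with

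$$
\beta_2(W_0)^2\lesssim\frac1{M_0}+\frac1{mL_0},\qquad L_0=\min\{m,\log(2+M_0/m)\}.
$$

We have $\rho\le2/J$ and $M/2\le JM_0\le M$. Lemma 11 gives a nonadaptive wrapper within budget with

$$
\beta_2^2\lesssim\frac pM+\frac p{JmL_0}.
$$

If $J=M$, the second term is $O(p/M)$. Otherwise $Jm\asymp n\asymp k$, so $M_0/m\asymp M/k$ and $L_0\asymp L$.

**Step 4: Comparing the rates.** For $M\le k$, both rates have order $p/M$. For $M\ge k^{1+\gamma}$, we have $L\ge\frac\gamma{1+\gamma}\bar L$. In all cases, $\bar L\le L+\log k$ and $L\ge\log2$. ∎

## 7 Extensions: Binary Decisions and Single Tail Guarantees

### 7.1 Binary Decisions

Suppose the learner makes a binary decision, such as a class label or the order of two features, and the wrapper must also answer 0 or 1. Then $\beta_1$ is the probability that a deletion flips the decision.

**Corollary 13 (Optimal flip rate).** *For $m\ge n/2$, the least flip probability of a faithful nonadaptive wrapper is $\asymp M^{-1/2}+(kL)^{-1/2}$.*

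*Proof.* The lower bounds use only $\{0,1\}$-valued base algorithms. For the upper bound, take $W$ from Theorem 12(b) and a threshold $\tau$, uniform in $(0,1)$ and shared by the two runs. The decision $\mathbf 1\{W>\tau\}$ is faithful and flips with probability $\mathbb E\Delta\le\beta_1(W)$. ∎

### 7.2 A Single Pair $(\varepsilon,\delta)$

Corollary 5 concerns the whole tail guarantee of bagging. If only one point on that curve is needed, the cost depends on whether the runs share a seed.

**Theorem 14 (Cost of one guarantee).** *Let $m\ge n/2$, $0<\varepsilon,\delta\le1/32$ and $\varepsilon^2\delta\ge3/k$. Let $M^*$ be the least budget of a faithful $(\varepsilon,\delta)$-stable wrapper. Let $M^*_{\rm sep}$ be the least such budget with separate seeds. Then*

$$
\frac1{\varepsilon^2}\lesssim M^*_{\rm sep}\lesssim\frac{\log(1/\delta)}{\varepsilon^2},
\qquad
\frac1{(\varepsilon+\delta)^2}\lesssim M^*\lesssim\frac{\log^2(1/(\varepsilon\delta))}{(\varepsilon+\delta)^2}.
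$$

*Proof.* The lower bounds are Theorem 4(c) and 4(b).

**Step 1: Subbagging.** This is the finite-bag argument of Soloff et al. (2024a). Since $v\le1/(4k)$, (6) shows that at most a fraction $\delta/3$ of deletions move $\bar A$ by more than $\varepsilon/2$.

By Hoeffding's inequality, the average of $M$ independent bags is within $\varepsilon/4$ of $\bar A$ except with probability $2e^{-M\varepsilon^2/8}$. So $M=\lceil8\varepsilon^{-2}\log(8/\delta)\rceil$ suffices for any coupling of the seeds. This bounds $M^*_{\rm sep}$, and it bounds $M^*$ when $\varepsilon\ge\delta$.

**Step 2: Bisection.** Suppose $\varepsilon<\delta$. Fit $A$ on $M$ independent uniform $m$-subsets. Let $\hat P_D(t)$ be the fraction of fits above $t$, and let $P_D(t)$ be its mean. Put $H=\lceil\log_2(1/\varepsilon)\rceil$, and draw independent uniform thresholds $\tau_1,\dots,\tau_H\in(0,1)$, shared by the runs.

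Start from the interval $[0,1]$. At step $i$, with midpoint $t_i$, keep the closed right half if $\hat P_D(t_i)>\tau_i$, and the closed left half otherwise.

A move to the right requires a fit above $t_i$, and a move to the left requires a fit at most $t_i$. So the final interval meets the interval spanned by the fits. Return the least point of their intersection. This wrapper is faithful, and two runs that make the same moves differ by at most $\varepsilon$.

**Step 3: The runs rarely separate.** Let $t_i$ denote the midpoints of the run on $D$. The two runs first differ at step $i$ with probability at most

$$
\mathbb E\,|\hat P_D(t_i)-\hat P_{D\setminus z}(t_i)|.
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(\sup_t|\hat P-P|>x)\le2e^{-2Mx^2}$. Hence $\mathbb E\sup_t|\hat P-P|\le\sqrt{\pi/(2M)}$ in each run.

The midpoint $t_i$ is independent of $z$. Applying (6) to the algorithms $\mathbf 1\{A>t\}$ therefore gives $\mathbb E|P_D(t_i)-P_{D\setminus z}(t_i)|\le\sqrt v$. Summing over the steps,

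$$
\Pr(\Delta>\varepsilon)\le H\Big(\frac3{\sqrt M}+\frac1{2\sqrt k}\Big).
$$

Finally, $H^2\le3\cdot2^{H-1}\le3/\varepsilon\le\delta^2k$. Thus $M=\lceil36H^2/\delta^2\rceil$ makes the bound at most $\delta$. ∎

For fixed small $\delta$, $m=n/2$ and $\varepsilon$ of order $n^{-1/2}$, the cost is $\Theta(n)$ calls with separate seeds and $O(\log^2n)$ calls with a shared seed.

## 8 Related Work

**Stability of bagging.** Elisseeff, Evgeniou and Pontil (2005) bound the stability of bagging in terms of the stability of the base algorithm. Lemma 11 is a bound of that type. Soloff et al. (2024a), the closest earlier work, remove every assumption except boundedness. Their tightness result concerns subbagging alone and uses a threshold on a count. Theorem 6 hides the counted property from the wrapper, which makes the example work against all methods.

Later work applies bagging to predictive coverage (Liang and Barber, 2023), classification (Soloff et al., 2024b), ranking (Liang et al., 2025) and feature perturbations (Ma and Sun, 2026). We know of no earlier assumption-free guarantee of order $o(1/n)$ in mean square at $m=n/2$ with polynomially many calls. Kim and Barber (2023) study the different problem of testing whether a black box is already stable.

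**Private evaluation of black boxes.** Linder, Raskhodnikova, Smith and Steinke (2025) and Steinke and Steinke (2025) give upper and lower bounds on the calls needed to evaluate an arbitrary function with differential privacy. They also judge accuracy against large subsets of the input. The use of a hidden region that the calls are unlikely to hit, as in the general case of Theorem 6, is standard in such lower bounds. Privacy must protect against the worst deletion, so these results do not give the average-case tradeoff studied here.

**Lower bound techniques.** Inequality (1) is the Cramér–Rao inequality for an adaptive transcript. Its decision-tree form is due to O'Donnell and Servedio (2007). Fixing the seed and moving a bias until the output is a coin flip is the method of Impagliazzo, Lei, Pitassi and Sorrell (2022) for replicable coin testing. Caraker, Arnold and Rhoads (2026) use coin-flip ties and the Cramér–Rao bound to limit unbiased ensembles of feature attributions. Lemma 2 lets us apply these devices to the deletion of a record, with arbitrary aggregation.

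**Upper bound techniques.** Lemma 8 adapts the entropy proof of Chang's inequality by Impagliazzo, Moore and Russell (2014). The variables $C_i(t)$ are truncated waiting times, as in the geometric resampling of Neu and Bartók (2013). Composing two one-sided regularizations is analogous to the construction of Lasry and Lions (1986). The shared thresholds in Section 7 are a standard tool of replicable algorithms (Impagliazzo et al., 2022).

## 9 Discussion

**Limitations.** For adaptive wrappers whose budget grows faster than $k$ but is only $k^{1+o(1)}$, our bounds leave a gap of at most a factor $O(\log k)$. The bounds for $\beta_1$ are shown to be tight only for $m\ge n/2$, and Theorem 14 is tight only up to logarithms. The constants are not optimized, so the gain over bagging is asymptotic. We make no claim about its size on practical datasets.

**Accuracy.** Faithfulness is a weak requirement, which strengthens the lower bounds. Running-minimum bagging does more than it asks, because it returns a convex combination of the fits it actually computes. If each fit lies in a target interval except with probability $\alpha$, the output does so except with probability $M\alpha$. The same fitted models can be reused at every test point.

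**Open problems.** Does adaptivity help when the budget is slightly larger than $k$? What is the optimal rate for vector outputs when the wrapper must stay in the convex hull of the fits?
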